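\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Deterministic Toeplitz Matrices with Restricted Isometry of Order $n^{5/7-\varepsilon}$: Sequence Design for Sparse System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We design deterministic input sequences for identifying a sparse finite impulse response from consecutive output samples of a single experiment. For every $\kappa<5/7$ and all large $p$, a polynomial-time algorithm produces a real sequence whose $n\times p$ Toeplitz matrices have the restricted isometry property (RIP) of order $p^{\kappa}$, with isometry constant tending to zero. This holds for every observation window of length $n$ with $1\le p/n\le(\log\log p)^{c}$, where $c>0$ depends on $\kappa$. Saligrama's chirp Toeplitz matrices were shown to reach the exponent $3/8$. The largest published exponent we know for explicit matrices of any structure is $2/3$, which is also the limit of arguments that ignore the phases of the correlations. Our sequences do not have constant modulus, but their peak-to-average power ratio is $O(\log p\log\log p)$. The result is asymptotic and its constants are very large.
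\end{abstract}

\section{Introduction}

A multipath channel often has a long impulse response with few significant taps. To estimate it, one transmits a known sequence and records the output over an interval of time. The sensing matrix is then Toeplitz, and the input is the only thing left to design. If this matrix has the RIP with a small constant, $\ell_1$ minimization recovers every sparse response stably~\cite{candes}.

Random inputs serve this purpose. Their RIP was studied in~\cite{bajwa} and established for nearly linear sparsity in~\cite{kmr}. A deterministic filter can also be combined with random sampling times~\cite{lgl}. Saligrama~\cite{sal} sought a design in which both the input and the guarantee are deterministic. For the cubic chirp with the golden ratio as parameter, he obtained RIP of order about $n^{3/8}$ from $n$ samples, at a fixed ratio of taps to samples. His proof sums the absolute values of autocorrelations, and he attributed the small order to this technique.

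For matrices with no prescribed structure, coherence bounds give order $n^{1/2}$. Bourgain, Dilworth, Ford, Konyagin and Kutzarova~\cite{bdfkk} went slightly beyond this. K\"ummerle and Mixon~\cite{km} recently reached $n^{2/3-o(1)}$ with growing aspect ratio and vanishing isometry constant. They proved that no argument using only the absolute values of the Gram matrix can pass $2/3$, and asked for a larger exponent \cite[Theorem~4 and Problem~9]{km}. Neither construction is Toeplitz.

Here we reach every exponent below $5/7$ with Toeplitz matrices. The input is the impulse response of an all-pass filter, and we design its group delay. Each frequency is assigned a delay, in such a way that every sparse vector gives nearly equal energy to the different delays. The delay is a sum of a quadratic and a higher-order chirp, evaluated on linear functions of the digits of the frequency. These linear functions are chosen adaptively. Because the samples are consecutive, neighboring frequencies interfere, and so the adaptive choices must change slowly with frequency. A system of sliding windows achieves this.

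Several tools come from elsewhere. The interplay of extractors and uncertainty principles is due to Indyk~\cite{indyk}; see also~\cite{fhs}. Additive quadruples are used to bound chirp correlations in~\cite{bdfkk}. We use the multiplicity-code expanders of Kalev and Ta-Shma~\cite{kt}, which build on~\cite{guv}, and the polynomial argument for joints~\cite{kss,quil}. We include proofs of the forms of these last two that we need.

Section~\ref{sec:prob} states the main result and reduces it to a condition on the spectrum of the input. Section~\ref{sec:design} constructs the delay labels over a finite vector space. Section~\ref{sec:rip} turns them into Toeplitz matrices, and Section~\ref{sec:disc} discusses limitations.

\section{Problem Setup}\label{sec:prob}

Consider a system with taps $g=(g_0,\dots,g_{p-1})$, observed in steady state:
\[
y_t=\sum_{s=0}^{p-1}g_s u_{t-s}+w_t,\qquad t_0\le t<t_0+n .
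\]
Thus $y=Ug+w$, with the $n\times p$ Toeplitz matrix
\begin{equation}\label{eq:U}
U=[\,u_{t-s}\,]_{t_0\le t<t_0+n,\ 0\le s<p}.
\end{equation}
A vector is $k$-sparse if it has at most $k$ nonzero entries. Unmarked norms are Euclidean, and energy means squared norm.

\begin{definition}
The isometry constant $\delta_k(U)$ is the least $\delta$ such that $\big|n^{-1}\|Ux\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all complex $k$-sparse $x$.
\end{definition}

\begin{theorem}\label{thm:main}
For every $0<\kappa<5/7$ there is $c>0$ with the following property. For all large $p$ there is a real sequence $u$, of period between $p$ and $2p$ and of unit mean power, such that $\max_t u_t^2=O(\log p\log\log p)$ and
\[
\delta_k(U)\le(\log\log p)^{-c}\qquad\text{whenever}\quad k\le p^{\kappa},\quad p(\log\log p)^{-c}\le n\le p,\quad t_0\in\Z .
\]
For fixed $\kappa$, the sequence is computed deterministically in time polynomial in $p$ and in the number of bits of precision.
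\end{theorem}

The recovery theorem of~\cite{candes}, which requires $\delta_{2k}<\sqrt2-1$, gives the following guarantee.

\begin{corollary}
Take $u,n,p$ as above and $2k\le p^\kappa$. Let $g$ be real and $\|w\|\le\sigma\sqrt n$. Any minimizer $g^*$ of $\|x\|_1$ subject to $\|y-Ux\|\le\sigma\sqrt n$ satisfies
\[
\|g^*-g\|=O\Big(\sigma+k^{-1/2}\min_{x\ k\text{-sparse}}\|g-x\|_1\Big).
\]
\end{corollary}

Write $e(\theta)=\exp(2\pi i\theta)$ and $e_P(a)=e(a/P)$, and let $\E$ denote an average. On a finite abelian group we use the unnormalized Fourier transform, so that $\E|\hat x|^2=\|x\|^2$. The next condition takes the place of a bound on individual autocorrelations.

\begin{proposition}\label{prp:suff}
Let $\Phi$ be a unimodular function on $\Z_M$, and let $u_t=M^{-1/2}\sum_\omega\Phi(\omega)e(\omega t/M)$. Suppose that $L\ge2$ and
\begin{equation}\label{eq:suff}
\Big|\E_\omega\,\Phi(\omega+a)\overline{\Phi(\omega)}\,\hat x(\omega+a)\overline{\hat x(\omega)}\Big|\le\delta,\qquad 1\le a\le L,
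\end{equation}
for all $k$-sparse unit vectors $x$. Then $\delta_k(U)=O\big(\frac Mn(L^{-1}+\delta\log L)\big)$ for all $n,p\le M$ and all $t_0$.
\end{proposition}
\begin{proof}
Put mass $|(u*x)(t)|^2/M$ at the point $t/M$ of the circle. This is a probability measure, and the averages in (\ref{eq:suff}) are its Fourier coefficients. By the Erd\H os--Tur\'an inequality \cite[Chapter~1]{mont}, the mass of an arc differs from its length by $O(L^{-1}+\delta\log L)$. Apply this to the arc $[t_0/M,(t_0+n)/M)$.
\end{proof}

\section{Sequence Design}\label{sec:design}

Let $P$ be a prime, $G=\F_P^\nu$ and $N=P^\nu$, with $\hat x(\xi)=\sum_a x(a)e_P(-\xi\cdot a)$. For a multiplier $\mu$ put
\[
B_\mu(x,y)=\E_\xi\,\mu(\xi)\hat y(\xi)\overline{\hat x(\xi)},\qquad
\|\mu\|_{(k)}=\max\{|B_\mu(x,y)|: x,y\text{ are $k$-sparse unit vectors}\}.
\]
The design uses one small auxiliary table, which is supplied in Section~\ref{sec:rip}.

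\begin{definition}
A map $\Lambda:\F_P^d\to\F_P$ is \emph{$(\varrho,\delta_0)$-balanced} if, for every $P^{\varrho d}$-sparse $x$ on $\F_P^d$ and every $E\subset\F_P$,
\[
\E_\xi\,\one[\Lambda(\xi)\in E]\,|\hat x(\xi)|^2\le(2|E|/P+\delta_0)\|x\|^2 .
\]
\end{definition}

The labels $\tau_0,\dots,\tau_J$ in the next theorem lead from one frequency $\xi$ to the next frequency $\xi'$. Any two consecutive labels are jointly equidistributed for sparse vectors.

\begin{theorem}\label{thm:labels}
Fix $0<\kappa<\varrho\le5/7$. There are constants $A\ge2$, $T$, $d_0$ and $c>0$, depending only on $\kappa$ and $\varrho$, with the following property. Fix a power of two $d\ge d_0$. Let $\nu$ be a large power of two, let $\nu^A\le P\le\nu^{3A}$, and let a $(\varrho,\delta_0)$-balanced map $\Lambda$ on $\F_P^d$ be given. Put $J=2T^T$. In time $N^{O(1)}$ one can tabulate maps $\tau_0,\dots,\tau_J:G\times G\to\F_P^m$, with $m\ge\nu/(2T^2)$, such that:

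(a) $\tau_0(\xi,\xi')=\tau_0(\xi)$ does not depend on $\xi'$, and $\tau_J(\xi,\xi')=\tau_0(\xi')$.

(b) If $0\le j<J$, $v\in G$, and $\psi$ is a function on $\F_P^m\times\F_P^m$ with mean zero and $|\psi|\le1$, then
\[
\mu(\xi)=\psi\big(\tau_j(\xi,\xi+v),\tau_{j+1}(\xi,\xi+v)\big)
\quad\text{satisfies}\quad \|\mu\|_{(N^\kappa)}=O\big((\delta_0+P^{-1})^c\big).
\]
\end{theorem}

The label is computed by examining $\xi$ on $T$ subspaces in turn, each chosen according to what was seen before. A sparse vector cannot fill all of them. The first one it fails to fill acts as a source of random bits, and these put all later subspaces in general position with respect to its support. A fourth-moment estimate for chirps then applies.

\paragraph{Parameters:} Put $k=N^\kappa$ and $\varrho'=(\kappa+\varrho)/2$. Let $T$ be a multiple of five with $T\ge C_0/(\varrho'-\kappa)$, where $C_0$ is a large absolute constant. Let $R$ be a power of two with $R\ge16T^2$. Set
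\[
g=R^{2T^2+2},\quad \eps=\frac1{4T^2g},\quad A=\frac{10}\eps,\quad d_0=R,\quad b_l=\frac{\nu R^{l-1}}{g}\quad(1\le l\le 2T^2+2).
\]
Let $m$ be the largest multiple of $g$ not exceeding $5\nu/(7T^2)$, and let $K=P^{Tm}\le N^{1/T}$. Then
\begin{equation}\label{eq:par}
K^{C_0}k\le N^{\varrho'}\le N^{5/7},\qquad 4\sum_l b_l\le m,\qquad
\nu P^{\varrho' b_l}\prod_{i<l}P^{4b_i}\le P^{\varrho b_l}.
\end{equation}
Also $\nu P^{\varrho'b}\le P^{\varrho b}$ for all $b\ge d$. Constants in $O(\cdot)$ may depend on $\kappa,\varr,d$. We write $X\lesssim Y$ for $X\le K^{C}Y$ with an \emph{absolute} constant $C$. The constant $C_0$ is taken larger than all such exponents below.

\paragraph{Loads:} The \emph{load} of a set $S$ along a subspace $V$ is the largest number of points of $S$ in a coset of $V$.

\begin{lemma}\label{lem:peel}
Let $(V_\sigma)$ be a family of subspaces. Suppose every nonempty $S'\subset S$ has a point $a$ such that $|S'\cap(a+V_\sigma)|\le\ell$ for all but at most $r$ indices $\sigma$. Then there are sets $S_\sigma\subset S$ of load at most $\ell$ along $V_\sigma$, with each point of $S$ missing from at most $r$ of them. Every translation preserving $S$ preserves each $S_\sigma$.
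\end{lemma}
\begin{proof}
Start with $S'=S$, and in each round remove all such points $a$. Put $a$ in $S_\sigma$ if $|S'\cap(a+V_\sigma)|\le\ell$ in the round of its removal. To bound the load, look at a point of $S_\sigma$ removed earliest from a given coset.
\end{proof}

For a power of two $b\le\nu$, fix an identification $G=\F_{P^b}^{\nu/b}$. For $\sigma\in\F_{P^b}$, let $L_{b,\sigma}$ be the $\F_{P^b}$-line spanned by $(1,\sigma,\dots,\sigma^{\nu/b-1})$.

\begin{lemma}\label{lem:lines}
If $|S|\le N^{\varrho'}$, then Lemma~\ref{lem:peel} applies to $(L_{b,\sigma})_\sigma$ with $\ell=\nu P^{\varrho'b}$ and $r=\nu/b$.
\end{lemma}
\begin{proof}
Take a nonzero polynomial in $r$ variables over $\F_{P^b}$ that vanishes on $S'$ and has least degree. Counting coefficients bounds its degree by $r|S'|^{1/r}\le\ell$. So it vanishes identically on any line containing more than $\ell$ points of $S'$. Any $r$ of our directions are independent. If every point of $S'$ lay on $r$ such lines, all first partial derivatives would vanish on $S'$, hence identically. The polynomial would then be a $P$th power, contrary to minimality.
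\end{proof}

\begin{lemma}[after \cite{kt}]\label{lem:kt}
In the space of polynomials over $\F_P$ of degree less than $\nu'\le\nu$, let $V_z$ consist of those vanishing to order $s\le\nu'$ at $z\in\F_P$. If $|S|\le P^{s-\eps\nu}$, then Lemma~\ref{lem:peel} applies to $(V_z)$ with $\ell=1$ and $r=P^{1-\eps/4}$.
\end{lemma}
\begin{proof}
Let $h=\lceil P^{1-\eps/2}\rceil$. Consider polynomials $Q(X,Y_0,\dots,Y_{s-1})$ with individual degrees below $h$. The polynomial $Q[f]=Q(X,f,f',\dots,f^{(s-1)})$ has degree below $h\nu^2$. Since $h^{s+1}>h\nu^2|S'|$, some nonzero $Q$ has $Q[f]=0$ for all $f\in S'$. Choose it of least total degree. It involves some $Y_i$; take the largest such $i$, and let $Q_i=\partial Q/\partial Y_i$. This is nonzero since $h\le P$, so $Q_i[f]\ne0$ for some $f\in S'$.

Let $Q_i[f](z)\ne0$, which excludes at most $h\nu^2\le P^{1-\eps/4}$ values of $z$. Differentiating $Q[f]=0$ repeatedly determines all derivatives of $f$ at $z$ from those of order at most $i$. Since $P>\nu$, no other member of $S'$ lies in $f+V_z$.
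\end{proof}

Now regard each frequency $\xi$ as a polynomial of degree less than $\nu$. Let $\xi[z]\in\F_P^m$ list its first $m$ Taylor coefficients at $z$. These $m$ linear functionals span a subspace $R_z\subset G$. By Hermite interpolation, any $T(T+1)$ of these subspaces at distinct points are independent.

\begin{corollary}\label{cor:reg}
Let $V$ be a sum of fewer than $T(T+1)$ subspaces $R_{z_i}$, and let $S$ have load at most $\ell$ along $V$. For $z\notin\{z_i\}$ there are sets $S_z\subset S$ whose load along $V+R_z$ is at most
\[
\ell+2N^{\eps-1}|S|\,|V+R_z| .
\]
Each point of $S$ is missing from at most $P^{1-\eps/4}$ of them.
\end{corollary}
\begin{proof}
Put $F=\prod_i(X-z_i)^m$ and $\nu'=\nu-\dim V$. The formula $f_a(z)=a\cdot\big(F(X)(X-z)^{\nu'-1}\big)$ identifies $G/V$ with the polynomials of degree less than $\nu'$. Differentiation shows that $a\in V+R_z$ exactly when $f_a$ vanishes to order $s=\nu'-m$ at $z$. Here $s\ge\nu/7$. Split $S$ into at most $\ell$ sets that inject into $G/V$, and cut these into pieces of size at most $P^{s-\eps\nu}$. The number of pieces needed is at most the displayed quantity. Apply Lemma~\ref{lem:kt} to each piece.
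\end{proof}

\paragraph{Quadratic Addresses:} We need a quadratic map with a short output, none of whose fibers can carry the spectrum of a sparse vector.

\begin{lemma}\label{lem:addr}
There is an explicit map $\Sigma:\F_P^{Tm}\to\F_P^{b_1}$, whose coordinates are quadratic forms, such that for every $\sigma$ and every $P^{(T-1)m}$-sparse $x$,
\[
\E_w\,\one[\Sigma(w)=\sigma]\,|\hat x(w)|^2=O(P^{-\eps/4})\|x\|^2 .
\]
\end{lemma}
\begin{proof}
Divide the coordinates into $g$ blocks of length $n_0=Tm/g$. On the side of $x$, view each block as the polynomials of degree less than $n_0$. Let $r_\beta=2^{g-\beta}$ and
\[
Q_z(w)=\sum_{\beta=1}^g\sum_{i=1}^{r_\beta}\big(w_\beta\cdot(X-z)^{n_0-i}\big)^2 .
\]
This has degree below $2n_0\le b_1$ in $z$. Let $\Sigma(w)$ list its coefficients. Let $W_z$ be the unitary convolution with multiplier $e_P(Q_z)$. It is a tensor product over the blocks. The kernel of its factor on block $\beta$ is supported on the span $V_{\beta,z}$ of the $r_\beta$ polynomials above, where it has modulus $P^{-r_\beta/2}$.

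Put $\ell=P^{(1-1/T)n_0}$. For $\beta=1,\dots,g$ in turn, project the remaining support of $x$ onto the blocks $\ge\beta$. Remove the points that lie over fibers along block $\beta$ with at most $\ell$ projected points. Each stage divides the size of the projection by more than $\ell$, so nothing remains at the end. By the triangle inequality, we may assume that $x$ is supported on the points removed at one stage $\beta$. We regard it as a vector-valued function of the blocks $\ge\beta$.

On the fiber $\Sigma=\sigma$, each $e_P(Q_z)$ is a constant $\zeta_z$. Hence $x'=\E_z\bar\zeta_zW_zx$ has the same spectrum as $x$ there, and it suffices to bound $\|x'\|$. The joint support of $x$ and $x'$ has fibers along block $\beta$ of size at most $\ell P^{2^g+1}\le P^{n_0-r_\beta-\eps\nu}$. Apply Lemma~\ref{lem:kt} in each fiber, obtaining sets $S_z$ of load one along $V_{\beta,z}$.

Since $\sum_{\gamma>\beta}r_\gamma=r_\beta-1$, the load of $S_z$ along $\bigoplus_{\gamma\ge\beta}V_{\gamma,z}$ is at most $P^{r_\beta-1}$. The compression of $W_z$ to $S_z$ therefore has norm at most $P^{r_\beta-1}P^{-(2r_\beta-1)/2}=P^{-1/2}$. On average over $z$, at most a fraction $P^{-\eps/4}$ of the energy of $x$ or of $x'$ lies outside $S_z$. Thus
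\[
\|x'\|^2\le\E_z|\langle W_zx,x'\rangle|\le(P^{-1/2}+2P^{-\eps/8})\|x\|\,\|x'\| .\qedhere
\]
\end{proof}

\paragraph{Uniform Symbols from Addresses:} For a power of two $b$ with $d\le b\le\nu$, and $\sigma\in\F_{P^b}$, we define $\Gamma_{b,\sigma}:G\to\F_P$ recursively. Let $\chi\in\F_P^b$ be the restriction of the functional $\xi$ to $L_{b,\sigma}$, in a fixed basis. If $b=d$, put $\Gamma_{b,\sigma}(\xi)=\Lambda(\chi)$. Otherwise write $\chi=(\chi_1,\chi_2)\in\F_{P^{b/2}}^2$ and put
\[
\Gamma_{b,\sigma}(\xi)=\Gamma_{b/2,\ \chi_2-\chi_1^2}(\xi).
\]
The successive restrictions partition the frequencies into at most $P^{2b}$ affine subspaces of codimension at most $2b$. We call them the \emph{cells} of $\Gamma_{b,\sigma}$.

For any affine subspace $C$, let $y_C$ have spectrum $\one_C\hat y$. The map $y\mapsto y_C$ is convolution with a kernel of $\ell_1$ norm one. There is a set $Z$, with $|Z|\le P^{4b}$, such that $\supp y_C\subset\supp y+Z$ for all cells $C$ of $\Gamma_{b,\sigma}$. So passing to cells multiplies support sizes and loads by at most $P^{4b}$.

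\begin{lemma}\label{lem:conv}
Suppose $\supp y$ has at most $N^{\varrho'}P^{-2b}$ points and load at most $P^{\varrho b}$ along $L_{b,\sigma}$. Let $E_a\subset\F_P$, $a\in G$, be any sets with $|E_a|\le\theta P$. Then
\[
\Big(\sum_C\ \sum_{a:\ \Gamma_{b,\sigma}(C)\in E_a}|y_C(a)|^2\Big)^{1/2}\le\big(\sqrt{2\theta+\delta_0}+P^{-1}\big)\|y\| .
\]
\end{lemma}
\begin{proof}
Write $L=L_{b,\sigma}$, and let $y_\chi$ be the part of $y$ at frequencies with restriction $\chi$. If $y^a$ denotes $y$ restricted to $a+L$, then $|y_\chi(a)|=P^{-b}|\widehat{y^a}(\chi)|$. For $b=d$, apply the balance of $\Lambda$ to each $y^a$ and sum over $a$. This gives the bound without the term $P^{-1}$.

Let $b>d$. On a parabola $\chi_2-\chi_1^2=\sigma'$, the sum of two points determines the unordered pair. So any $f$ with spectrum on it has $\|f\|_4^4\le2P^{-b}\|f\|^4$. By H\"older's inequality and duality, $\widehat{y^a}$ has at most a fraction $(2P^{(\varrho-1)b})^{1/2}\le2P^{-b/7}$ of its energy on each parabola.

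Apply Lemma~\ref{lem:lines} to $\supp y+L$ and the lines $L_{b/2,\sigma'}$, and restrict each $y_\chi$ to the set with index $\chi_2-\chi_1^2$. The total energy deleted is at most $2\nu P^{-b/7}\|y\|^2$. The restricted vectors satisfy the hypothesis at $b/2$. By induction the additional term is at most $\sum_{b=2d,4d,\dots}(2\nu P^{-b/7})^{1/2}\le P^{-1}$.
\end{proof}

\paragraph{Construction of the Labels:} At each level $s=1,\dots,T$ there are \emph{registers} $(s,i)$, $i\ge0$. Number the pairs $(s,i\bmod2T)$ by $l=l(s,i)\in\{3,\dots,2T^2+2\}$. Fix disjoint sets $Y_l\subset\F_P$ and maps $\pi_l:\F_P\to Y_l$ with fibers of size at most $4T^2$. Put
\[
\theta_0=\delta_0+P^{-\eps/4},\qquad D=\lceil\theta_0^{-1/(8T)}\rceil .
\]
A \emph{history} is a string of at most $T$ digits modulo $D$. Since $D^T\le P$, the histories of a given length can be encoded injectively in any $\F_{P^{b_l}}$. The same is true of the values of $\Sigma$.

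Given $(\xi,\xi')$, let $\xi_{s,i}=\xi$ if $i<2T^s$, and $\xi_{s,i}=\xi'$ otherwise. Let $b(i)=b_1$ for even $i$ and $b(i)=b_2$ for odd $i$. Starting with empty histories $H_0(i)$, define
\begin{align*}
\text{the position}&& z(s,i)&=\pi_l\big(\Gamma_{b_l,\,H_{s-1}(\lfloor i/T\rfloor)}(\xi_{s,i})\big),\qquad l=l(s,i),\\
\text{the symbol}&& w(s,i)&=\xi_{s,i}[z(s,i)],\\
\text{the window}&& \bw(s,i)&=\big(w(s,i),\dots,w(s,i+T-1)\big),\\
\text{the digit}&& h(s,i)&=\Gamma_{b(i),\,\Sigma(\bw(s,i))}(\xi_{s,i})\bmod D,\\
\text{the history}&& H_s(i)&=\big(H_{s-1}(\lfloor i/T\rfloor),\,h(s,i)\big).
\end{align*}
In the fourth line, elements of $\F_P$ are represented by $0,\dots,P-1$.

For $0\le j\le J$ put $j_s=\lfloor j/T^{T-s}\rfloor$. Concatenate the windows $\bw(s,j_s)$ with $s\le2T/5$ into an element $\bw_{\rm h}$ of the field of order $P^{2T^2m/5}$. Concatenate the remaining ones into an element $\bw_{\rm q}$ of the field of order $P^{3T^2m/5}$. With $\iota=j\bmod2$, set
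\begin{equation}\label{eq:label}
\tau_j(\xi,\xi')=\Pi\big(f_\iota(\bw_{\rm h})\big)+\Pi\big(\lambda_\iota\bw_{\rm q}^2\big).
\end{equation}
Here $\Pi$ takes the first $m$ coordinates. The polynomials $f_0,f_1$ and the scalars $\lambda_0,\lambda_1$ are chosen below. Part~(a) of Theorem~\ref{thm:labels} holds because adding $2T^s$ to the indices at each level $s$ preserves $l(s,i)$ and all parities.

Fix $j<J$. The pair $(\tau_j,\tau_{j+1})$ is computed from just two windows at each level, those with indices $j_s$ and $j_s+1$. Indeed, their registers have $j_s\le i\le j_s+T$, and then $\lfloor i/T\rfloor\in\{j_{s-1},j_{s-1}+1\}$. From now on we consider only these windows and these $T(T+1)$ registers. The registers have distinct numbers $l$, and hence distinct positions.

\paragraph{Choice of the Chirps:} Given a level $s$, call $(s',i)$ \emph{inner} if $s'>s$ and $j_{s'}<i<j_{s'}+T$. Treat the symbols as free variables. A \emph{test phase} is a function of the inner symbols of the form
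\[
\alpha\cdot\tau_j+\alpha'\cdot\tau_{j+1}+\sum_{s'>s}\ \sum_{i=j_{s'}}^{j_{s'}+1}\gamma_{s',i}\cdot\Sigma(\bw(s',i)),\qquad(\alpha,\alpha')\ne0,
\]
with arbitrary constants substituted for the other symbols. Each window lies in one level, so a test phase splits as $\phi+q$. Here $\phi$ depends on the inner symbols of levels at most $2T/5$, and $q$ is a quadratic polynomial in the remaining inner symbols. Let $N_{\rm h}\le N^{2/7}$ and $N_{\rm q}\le N^{3/7}$ be the sizes of their domains. Let $F_{\rm h}$ and $F_{\rm q}$ be the convolution kernels with multipliers $e_P(\phi)$ and $e_P(q)$. For a kernel $F$ write
\[
\mathcal C_F(r_1,r_2,r_3,r_4)=\sum_rF(r-r_1)F(r-r_2)\overline{F(r-r_3)F(r-r_4)} .
\]

\begin{lemma}\label{lem:chirp}
In time $N^{O(1)}$ one can find $f_0,f_1,\lambda_0,\lambda_1$ such that, for all $j$, $s$ and all test phases,
\begin{align}
|\mathcal C_{F_{\rm q}}|&\le K^3N_{\rm q}^{-1}\,\one[r_1+r_2=r_3+r_4],\label{eq:Cq}\\
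|\mathcal C_{F_{\rm h}}|&\le N_{\rm h}^{-1}\big(\one[r_1=r_3,r_2=r_4]+\one[r_1=r_4,r_2=r_3]\big)+KN_{\rm h}^{-3/2}.\label{eq:Ch}
\end{align}
\end{lemma}
\begin{proof}
Choose $\lambda_0,\lambda_1$, and $f_0,f_1$ of degree less than $8r$, independently and uniformly, where $r=10T$. Since $j$ and $j+1$ have opposite parity, one of the two independent pairs $(f_\iota,\lambda_\iota)$ enters a given test phase with a nonzero coefficient. Condition on the other pair.

For $w\ne0$ the product $\lambda_\iota w$ is uniform. So $w$ lies in the radical of the bilinear form of $q$ with probability $1/N_{\rm q}$, and the radical has expected size at most $2$. The bilinear form does not depend on the substituted constants, so at most $K^2$ forms occur. With probability $1-o(1)$, all their radicals have size at most $K^3$. By completing the square, $F_{\rm q}$ is then a normalized nondegenerate quadratic chirp on an affine subspace of size at least $N_{\rm q}/K^3$. The phase in the sum defining $\mathcal C_{F_{\rm q}}$ is linear, which gives (\ref{eq:Cq}).

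Next, with $\zeta=e_P(\phi)$,
\[
\mathcal C_{F_{\rm h}}=N_{\rm h}^{-3}\sum_{w_1+w_2=w_3+w_4}\zeta(w_1)\zeta(w_2)\overline{\zeta(w_3)\zeta(w_4)}\,e_P(w_3\cdot r_3+w_4\cdot r_4-w_1\cdot r_1-w_2\cdot r_2).
\]
The terms with $w_1\in\{w_3,w_4\}$ give the two indicators in (\ref{eq:Ch}), with an error of at most $N_{\rm h}^{-2}$. Let $X$ be the sum of the other terms, in which $\{w_1,w_2\}$ and $\{w_3,w_4\}$ are disjoint.

The values of $\zeta$ are $8r$-wise independent uniform $P$th roots of unity, and $P>4r$. So a term of $\E|X|^{2r}$ survives only if its $4r$ conjugated arguments can be matched with its $4r$ unconjugated ones. In a matching, each argument is shared by two different factors. Repeated Cauchy--Schwarz bounds the sum for one matching by the product of the $\ell_2$ norms of the $2r$ coefficient arrays. Hence $\E|X|^{2r}\le(4r)!\,N_{\rm h}^{-3r}$. The probability that $|X|>\frac14KN_{\rm h}^{-3/2}$ is therefore $O(K^{-2r})=O(N^{-10})$. There are at most $N^2$ test phases, each with at most $N^2$ quadruples.

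Thus a suitable choice exists. There are $N^{O(1)}$ candidates, and each can be checked in time $N^{O(1)}$. The factor $\frac14$ leaves room for rounding.
\end{proof}

Suppose the positions are fixed. Let $V_{\rm h}$ and $V_{\rm q}$ be the sums of the subspaces $R_z$ over the two groups of inner registers. A test phase then defines a convolution $W$ on $G$, with kernel $F_{\rm h}\otimes F_{\rm q}$ on $V_{\rm h}\oplus V_{\rm q}$. Shifting some symbols by constants only conjugates $W$ by a modulation.

\begin{lemma}\label{lem:four}
Let $y$ be supported on a set $S$ with loads at most $\ell_{\rm h}$, $\ell_{\rm q}$, $\ell$ along $V_{\rm h}$, $V_{\rm q}$, $V_{\rm h}+V_{\rm q}$. Then
\[
\|Wy\|_4^4\le K^4\|y\|_\infty^4\,\frac{|S|\,\ell}{N_{\rm h}N_{\rm q}}\Big(2\ell_{\rm q}+\frac{\ell\,\ell_{\rm h}}{\sqrt{N_{\rm h}}}\Big).
\]
\end{lemma}
\begin{proof}
Expand the fourth power as a sum over $a_1,\dots,a_4\in S$ in a common coset of $V_{\rm h}+V_{\rm q}$, with weights $\mathcal C_{F_{\rm h}}\mathcal C_{F_{\rm q}}$. By (\ref{eq:Cq}), the first three points determine $a_4$ modulo $V_{\rm h}$. So at most $|S|\ell^2\ell_{\rm h}$ quadruples contribute. At most $|S|\ell\ell_{\rm q}$ of them satisfy a given indicator in (\ref{eq:Ch}).
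\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
It remains to prove (b). Take $\xi'=\xi+v$. Shifting the frequency by $v$ corresponds to modulating a vector, so the preceding lemmas apply whether a register reads $\xi$ or $\xi'$.

To \emph{freeze} a position, symbol or digit is to replace its defining formula by a constant. The resulting multiplier is defined on all of $G$ and is bounded by one. If the variable is constant on each cell $C$ of a partition of the frequencies, and $\mu_C$ has it frozen at that value, then
\begin{equation}\label{eq:split}
B_\mu(x,y)=\sum_CB_{\mu_C}(x_C,y_C),\qquad\sum_C\|x_C\|\,\|y_C\|\le\|x\|\,\|y\| .
\end{equation}
We call this \emph{splitting}. Deleting entries of total energy $\theta$ from the vectors $y_C$ changes the sum by at most $\sqrt\theta\|x\|$.

Once the positions of level $s$ are frozen, let $V_s$ be the sum of their subspaces $R_z$. It has dimension $(T+1)m$. Write $V_{<s}$ and $V_{\le s}$ for the corresponding sums over levels. Call a vector \emph{$V$-pure} if its spectrum lies in one coset of $V^\perp$. Its modulus is then constant on cosets of $V$. Purity is preserved by splitting and by restriction to a $V$-invariant set.

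Let $\eta_s$ be the least constant in $|B_\mu(x,y)|\le\eta_s\|x\|\|y\|$ under the following conditions: $\psi$ is as in (b), all variables of levels below $s$ are frozen, and $x,y$ are $V_{<s}$-pure and $kP^{3m(s-1)}$-sparse. We must bound $\eta_1$. Since $|V_{\le T}|>K^3k$, we have $\eta_{T+1}=0$.

\medskip\noindent\emph{Step 1: heavy cosets.}
Split along the cells of the maps $\Gamma$ that define the positions of level $s$, and freeze these positions. In each resulting term write $x=x^++x^-$. Here $x^+$ is the restriction of $x$ to the cosets of $V_s$ containing more than $P^{(T-1)m}$ points of its support. Decompose $y$ in the same way. Then
\[
B_\mu(x,y)=B_\mu(x^+,y^+)+B_\mu(x,y^-)+\overline{B_{\bar\mu}(y^+,x^-)} .
\]
In the first term, split along the cosets of $V_s^\perp$ and freeze the symbols of level $s$. This enlarges the supports by a factor of at most $P^{2m}$. Then split to freeze the two digits. By (\ref{eq:par}), all the maps $\Gamma$ used at this level together enlarge the supports by at most $P^m$. The first term is thus controlled by $\eta_{s+1}$. We shall prove that
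\begin{equation}\label{eq:light}
|B_\mu(x,y)|=O\big(D^{-1/2}+D^{2T}\theta_0^{1/2}\big)\|x\|\,\|y\|
\end{equation}
when $y$ has load at most $P^{(T-1)m}$ along $V_s$. This covers the other two terms and gives $\eta_s\le\eta_{s+1}+O(\theta_0^{1/(16T)})$, which proves the theorem. All supports below have size $\lesssim k$, so the size hypotheses of Lemmas~\ref{lem:lines} and~\ref{lem:conv} hold throughout.

\medskip\noindent\emph{Step 2: the two digits of level $s$.}
Split along the cosets $C$ of $V_s^\perp$. All the $y_C$ are supported on $S=\supp y+V_s$. Consider either window $\bw$ of level $s$. Apply Lemma~\ref{lem:addr} to the restriction $y^a$ of $y$ to $a+V_s$, separately for each coordinate in the one register outside the window. This gives, for all $a$ and $\sigma$,
\[
\sum_{C:\ \Sigma(\bw)=\sigma\text{ on }C}|y_C(a)|^2=O(P^{-\eps/4})\,\|y^a\|^2/|V_s| .
\]
Apply Lemma~\ref{lem:lines} to $S$ with $b=b_1$ and with $b=b_2$. Each point is omitted for $O(1)$ values of $\sigma$. So, after deleting a fraction $O(P^{-\eps/4})$ of the total energy, each $y_C$ has load at most $\nu P^{\varrho'b}$ along each of the two lines $L_{b,\Sigma(\bw)}$ used by the digits of level $s$.

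Now split to freeze these digits, first the one using $b_1$ and then the one using $b_2$. By (\ref{eq:par}), Lemma~\ref{lem:conv} applies both times. Each time, apply Lemma~\ref{lem:lines} to the enlarged support, for every $b_l$ attached to a register of level above $s$. The history used by such a register contains a specified one of the two digits as its $s$th entry.

For a given register and point $a$, only $O(1)$ histories index a set that omits $a$. Call their $s$th entries bad for $a$. There are $O(1)$ bad values in all, and their preimage in $\F_P$ has size $O(P/D)$. Delete the entry at $a$ whenever the digit being frozen is bad for $a$. By Lemma~\ref{lem:conv}, this removes a fraction $O(D^{-1}+\theta_0)$ of the total energy.

All sets used in these deletions are $V_{\le s}$-invariant, by Lemma~\ref{lem:peel}. It therefore suffices to prove (\ref{eq:light}) when levels up to $s$ are frozen, $x$ and $y$ are unit vectors, $y$ is $V_{\le s}$-pure, and:
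\begin{quote}
$(*)$ For every register of level above $s$, with number $l$, and every history $H$ for it that extends the frozen digits, the load of $\supp y$ along $L_{b_l,H}$ is at most $\nu P^{\varrho'b_l+4b_2}$.
\end{quote}

\noindent\emph{Step 3: the later positions.}
Purity gives $\|y\|_\infty^2\le1/|V_{\le s}|$. Sort the entries of $y$ by decreasing modulus, and cut the list at ranks $K^i|V_{\le s}|$, $i\ge1$. This yields $O(1)$ pieces, each satisfying $(*)$. We may therefore assume that $\|y\|\le1$ and, for some $\beta$,
\[
\|y\|_\infty^2\le1/\beta,\qquad|\supp y|\le K\beta,\qquad|V_{\le s}|\le\beta\lesssim k .
\]

For each assignment $\mathbf h$ of the digits of levels above $s$, define $\mu_{\mathbf h}$ as follows. Run the construction with the assigned digits in the histories. Multiply the result by the indicator that every digit formula returns its assigned value. At each frequency exactly one assignment passes this test, so $\mu=\sum_{\mathbf h}\mu_{\mathbf h}$. There are at most $D^{2T}$ assignments. It suffices to show that $|B_{\mu_{\mathbf h}}(x,y)|=O(\theta_0^{1/2})$ for each of them.

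In $\mu_{\mathbf h}$ all histories are constants. Split to freeze the remaining positions, in increasing order of $l$. By $(*)$ and (\ref{eq:par}), Lemma~\ref{lem:conv} applies at every step. At each step, apply Corollary~\ref{cor:reg} to the enlarged support, for every sum $V$ of subspaces $R_z$ already frozen at levels above $s$, including $V=0$. Delete the points omitted at the new position. This removes total energy $O(\theta_0)$.

At the end there are at most $K$ terms. In each, we still have $\|y\|_\infty^2\le1/\beta$ and $|\supp y|\lesssim\beta$. Moreover, since $N^\eps\le K$, the load of $\supp y$ along any sum $V$ of subspaces $R_z$ from levels above $s$ is
\begin{equation}\label{eq:loads}
\lesssim\max(1,\ \beta|V|/N).
\end{equation}

\noindent\emph{Step 4: cancellation.}
Fix one of these terms, and expand its multiplier. The Fourier series of $\psi$ has no constant term and has $\ell_1$ norm at most $P^m$. Each digit test has the form
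\[
\sum_\sigma\one[\Sigma(\bw)=\sigma]\ \one[\Gamma_{b,\sigma}\equiv h\ (\mathrm{mod}\ D)],\qquad b\le b_2 .
\]
The first factor equals $\E_\gamma\,e_P(\gamma\cdot(\Sigma(\bw)-\sigma))$. The second is a combination of characters of $\xi$ with $\ell_1$ norm at most $P^{2b}$. Finally, sum over the at most $K^2$ values of the non-inner symbols above level $s$, and expand their indicators in characters.

The multiplier is thus a combination, with $\ell_1$ norm $\lesssim1$, of products of a character of $\xi$ and $e_P(\text{test phase})$. A character acts as a translation. By H\"older's inequality, the term is $\lesssim\max_W(k\|Wy\|_4^4)^{1/4}$ in absolute value.

We apply Lemma~\ref{lem:four} with the loads (\ref{eq:loads}). Since $kN_{\rm h}\le N$, we have $\ell_{\rm h}\lesssim1$. Also $\beta N_{\rm h}N_{\rm q}\ge P^{T(T-1)m}\ge N^{5/7}K^{-2}$. If $\beta N_{\rm h}N_{\rm q}\le N$, all three loads are $\lesssim1$, and
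\[
k\|Wy\|_4^4\lesssim\frac{k}{\beta N_{\rm h}N_{\rm q}}\lesssim kN^{-5/7}.
\]
Otherwise $\ell\lesssim\beta N_{\rm h}N_{\rm q}/N$, and $N_{\rm q}\sqrt{N_{\rm h}}\le N^{4/7}$ gives
\[
k\|Wy\|_4^4\lesssim\frac kN\Big(1+\frac{kN_{\rm q}\sqrt{N_{\rm h}}}{N}\Big)\le\frac kN+\big(kN^{-5/7}\big)^2 .
\]
By (\ref{eq:par}), $kN^{-5/7}\le K^{-C_0}$. For $C_0$ large enough, the sum of all the terms is at most $1/K\le\theta_0^{1/2}$. This proves (\ref{eq:light}).
\end{proof}

\section{Toeplitz Matrices with the RIP}\label{sec:rip}

We pass from $G$ to other groups by writing frequencies in base $P$. A \emph{box} in $G$ is a product of intervals of $\{0,\dots,P-1\}$.

\begin{lemma}\label{lem:radix}
Let $|\mu|\le1$ and $\|\mu\|_{(k')}\le\delta$, where $k'\ge1$. Suppose that $X$ and $Y$ vanish outside a box. On the box, let each be a combination of exponentials $e(\alpha\cdot\xi)$, $\alpha\in\mathbb R^\nu$, with coefficients of $\ell_1$ norm at most $\sqrt k$. Then, for an absolute constant $C$,
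\[
|\E\,\mu Y\overline X|\le\delta\,(\E|X|^2)^{1/2}(\E|Y|^2)^{1/2}+(C\log P)^\nu\sqrt{k/k'}\,\big((\E|X|^2)^{1/2}+(\E|Y|^2)^{1/2}\big).
\]
\end{lemma}
\begin{proof}
An exponential restricted to an interval of $\Z_P$ has Fourier coefficients of $\ell_1$ norm $O(\log P)$, by summing a geometric series. So $X=\hat x$ with $\|x\|_1\le(C\log P)^\nu\sqrt k$, and likewise $Y=\hat y$. Removing the $\lfloor k'\rfloor$ largest entries of $x$ leaves norm at most $\|x\|_1/\sqrt{k'}$. Use the sparse bound on the large entries of $x$ and $y$, and $|\mu|\le1$ on the rest.
\end{proof}

The parameters of Theorem~\ref{thm:labels} can be fitted to any large target size $N_0$. Take the largest power of two $\nu$ with $\nu^{A\nu}\le N_0$, and the least prime $P\ge N_0^{1/\nu}$. Then $\nu^A\le P\le\nu^{3A}$, and
\begin{equation}\label{eq:fit}
N_0\le N\le4^\nu N_0,\qquad\log N_0\le P\le(\log N_0)^{O(1)},\qquad(C\log P)^\nu=N_0^{o(1)} .
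\end{equation}

We first supply the balanced table. Exhaustive search is too slow at the size required, so we search at a much smaller size and apply Theorem~\ref{thm:labels} once.

\begin{lemma}\label{lem:table}
Let $0<\varrho<5/7$. There is $c>0$ such that, for every sufficiently large fixed power of two $d$ and all large primes $P$, a $(\varrho,(\log P)^{-c})$-balanced map on $\F_P^d$ can be computed in time $\exp((\log P)^{O(1)})$.
\end{lemma}
\begin{proof}
We use the estimate of Rudelson and Vershynin \cite[Section~3]{rv}. On an abelian group of order $N$, for independent random signs $\varepsilon_\xi$, the expected supremum of $|N^{-1}\sum_\xi\varepsilon_\xi|\hat x(\xi)|^2|$ over $k$-sparse unit vectors is at most $\sqrt{k/N}(\log N)^{O(1)}$.

Take a uniformly random map $\F_P^d\to\F_P$. By symmetrization and contraction, the same bound controls the deviation from $1/P$ of the spectral energy in each fiber. Summing over the $P$ fibers shows that a $(5/7,1/(2P))$-balanced map exists for fixed $d\ge16$ and large $P$. Exhaustive search over maps, supports and sets $E$ finds a $(5/7,1/P)$-balanced map in time $\exp(P^{O(1)})$.

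Now choose $\varrho<\kappa<5/7$, and apply Theorem~\ref{thm:labels} with exponents $(\kappa,5/7)$ and target size $P^d$. Denote its parameters by $\tilde P,\tilde\nu,\tilde m$. By (\ref{eq:fit}), exhaustive search supplies its table in time $\exp((\log P)^{O(1)})$, and its error is $(\log P)^{-\Omega(1)}$. The constant $T$ does not depend on our $d$, so $\tilde P^{\tilde m}\ge P$ when $d$ is large.

Embed $\F_P^d$ in $\F_{\tilde P}^{\tilde\nu}$ by writing each coordinate with $\tilde\nu/d$ digits in base $\tilde P$. Let $\Lambda$ be this embedding, followed by $\tau_0$, followed by a map to $\F_P$ with fibers of size at most $2\tilde P^{\tilde m}/P$. The image of the embedding is a disjoint union of at most $\tilde\nu^d$ boxes, and it has density at least $4^{-\tilde\nu}=P^{-o(1)}$. Characters of $\F_P^d$ become exponentials in the digits.

Given $E\subset\F_P$, let $\psi$ be the indicator of the labels mapped into $E$, minus its mean. That mean is at most $2|E|/P$. Apply Lemma~\ref{lem:radix} to $\psi(\tau_0)$ on each box, with $X=Y$ the spectrum of a $P^{\varrho d}$-sparse unit vector. Sum over the boxes and divide by the density. The error is $(\log P)^{-\Omega(1)}+P^{-(\kappa-\varrho)d/2+o(1)}$.
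\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\kappa<\kappa_1<\kappa_2<\varrho<5/7$. Apply Theorem~\ref{thm:labels} with exponents $(\kappa_2,\varrho)$, target size $p^{\kappa/\kappa_1}$, and the table from Lemma~\ref{lem:table}. The table takes time $\exp((\log\log p)^{O(1)})=p^{o(1)}$. The bound in Theorem~\ref{thm:labels}(b) is at most $\delta=(\log\log p)^{-c_1}$ for some $0<c_1\le1/2$. Note that $k\le p^\kappa\le N^{\kappa_1}$. Put
\[
L=\lfloor1/\delta\rfloor,\qquad H=\lceil p/(2JN)\rceil,\qquad M_0=JHN,\qquad M=2M_0+1 .
\]
For large $p$ we have $p\le M\le2p$ and $L<\min(H,P)$.

\medskip\noindent\emph{The spectrum.}
Let $\xi(i)\in G$ list the base $P$ digits of $i\bmod N$. Write each integer $\omega\ge0$ as $\omega=(Ji+j)H+r$, with $0\le j<J$ and $0\le r<H$. Let $\varphi(\omega)$ be the first coordinate of $\tau_j(\xi(i),\xi(i+1))$. Define
\[
\Phi_0(\pm\omega)=e_P\Big(\pm\sum_{0\le\omega'<\omega}\varphi(\omega')\Big),\qquad0\le\omega\le M_0 .
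\]
We verify (\ref{eq:suff}) for $\Phi_0$, with $O(\delta)$ on the right. Let $1\le a\le L$ and $0\le\omega\le M_0-a$. By Theorem~\ref{thm:labels}(a),
\begin{equation}\label{eq:incr}
\Phi_0(\omega+a)\overline{\Phi_0(\omega)}=e_P\big(a_0\tau_j^{(1)}+a_1\tau_{j+1}^{(1)}\big),\qquad a_0=\min(a,H-r),\quad a_1=a-a_0 .
\end{equation}
Here the superscript denotes the first coordinate, and both labels are evaluated at $(\xi(i),\xi(i+1))$. Since $0<a_0<P$, this is a nontrivial character of the pair of labels, so it has mean zero.

Fix $j$ and $r$. The length of the carry in adding one to $i$ partitions $G$ into $\nu+1$ boxes, and $\xi(i+1)-\xi(i)$ is constant on each. As functions of $\xi(i)$, both $\hat x(\omega)$ and $\hat x(\omega+a)$ are combinations of exponentials with coefficients of $\ell_1$ norm at most $\sqrt k$. Apply Theorem~\ref{thm:labels}(b) and Lemma~\ref{lem:radix} on each box. Sum over the boxes and average over $j$ and $r$, using Cauchy--Schwarz and Parseval's identity. The nonnegative frequencies contribute
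\[
O\big(\delta+N^{-(\kappa_2-\kappa_1)/2+o(1)}\big)=O(\delta).
\]
The frequency $-\omega-a$ has the same factor (\ref{eq:incr}) as $\omega$, so the same bound holds for negative frequencies. This treats all but $O(L)$ frequencies correctly, the exceptions being near $0$ and $\pm M_0$. Since $|\hat x|^2\le k$, they cause an error $O(Lk/M)=O(\delta)$.

\medskip\noindent\emph{The peak power.}
For $0\le\omega\le M_0$ write $\omega=iL^2+r$ with $0\le r<L^2$, and put $\zeta=e(r/(2L^2))$. Given signs $\varepsilon_i$, set
\[
\Phi(\omega)=\Phi_0(\omega)\Big(\varepsilon_i\frac{1+\zeta}2+\varepsilon_{i+1}\frac{1-\zeta}2\Big),\qquad\Phi(-\omega)=\overline{\Phi(\omega)} .
\]
The new factor equals $\varepsilon_i$ or $\varepsilon_i\zeta$. It is unimodular and changes by at most $\pi/L^2$ in one step. So $\Phi$ satisfies (\ref{eq:suff}) with $O(\delta)$ for every choice of signs. The sequence $u$ of Proposition~\ref{prp:suff} is real and has unit mean power.

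Each $u_t$ is a real linear form in $O(M/L^2)$ signs, with coefficients $O(L^2/\sqrt M)$. Choose the signs one at a time to minimize $\sum_{t\in\Z_M}\cosh(\gamma S_t)$, where $S_t$ is the current partial sum for $u_t$ and $\gamma=\sqrt{\log M}/L$. Each step multiplies this quantity by at most $\exp(O(\gamma^2L^4/M))$, so its final value is $M^{O(1)}$. Hence $u_t^2=O(L^2\log M)=O(\log p\log\log p)$.

Finally, Proposition~\ref{prp:suff} gives $\delta_k(U)=O\big((p/n)\,\delta\log(1/\delta)\big)$. Taking $c=c_1/3$ completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

The exponent $5/7$ comes from Step~4. The chirps must act on a subspace with more than $k$ points, since a sparse vector could otherwise fill it. Thus $N_{\rm h}N_{\rm q}>k$. Our fourth-moment estimate uses $kN_{\rm h}\le N$ and $k^2N_{\rm q}\sqrt{N_{\rm h}}<N^2$. These conditions are compatible exactly when $k<N^{5/7}$. Cancellation enters through (\ref{eq:Cq}) and (\ref{eq:Ch}), so the barrier of~\cite{km} does not apply.

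The design keeps several practical features of chirp inputs. One period determines the whole matrix, and products with $U$ can be computed by the fast Fourier transform. The observation window may start at any time. A constant Doppler shift $u_t\mapsto e(ft)u_t$ multiplies $U$ on both sides by diagonal unitary matrices, and so leaves $\delta_k$ unchanged.

There are also limitations. The ratio $p/n$ may be any constant, but it is allowed to grow only very slowly. The lengths at which the proof takes effect are far beyond those used in practice. Unlike the cubic chirp of~\cite{sal}, our input depends on $p$ and does not have constant modulus, and we prove nothing new about that chirp. We leave open whether a single infinite sequence of constant modulus can achieve the same order, and whether deterministic Toeplitz matrices can have vanishing isometry constants at nearly linear sparsity.

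\end{document}
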